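# Approximating power indices in monotone games: tight query bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** The Banzhaf and Shapley–Shubik indices of an agent in a simple coalitional game can be approximated to accuracy $\epsilon$, with confidence $1-\delta$, from $O(K)$ random samples, where $K=\epsilon^{-2}\ln(1/\delta)$. We determine, up to constant factors, how many coalition queries are needed when the game is monotone. For $n\ge2$ agents, sufficiently small $\epsilon$, and $e^{-1/\epsilon}\le\delta\le1/3$, the Banzhaf index of one agent requires
$$\Theta\big(\min\{2^n/\sqrt n,\ K,\ nK/\ln^2(1/\epsilon)\}\big)$$
queries, and its Shapley–Shubik index requires
$$\Theta\big(\min\{2^n/\sqrt n,\ K/\ln^2(1/\epsilon)\}\big).$$
In this range, sampling is therefore optimal for the Banzhaf index exactly when $n=\Omega(\ln^2(1/\epsilon))$. For the Shapley–Shubik index it can be improved by a factor of order $\ln^2(1/\epsilon)$, however many agents there are. Our algorithms learn to predict when a randomly growing coalition starts to win, and then sample the prediction error. We count queries only, and make no claim about running time.

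**Keywords** Power indices · Monotone games · Banzhaf power index · Shapley–Shubik power index · Query complexity

## 1 Introduction

A power index measures how likely an agent is to decide the outcome of a game. When the game is available only through queries to coalitions, the natural way to approximate an index is to sample coalitions and count how often the agent is critical.

Bachrach, Markakis, Resnick, Procaccia, Rosenschein and Saberi [2] analyzed this method for the Banzhaf and Shapley–Shubik indices, and obtained the same sample size for both. They also proved, for the Banzhaf index, that polynomially many queries cannot give superpolynomial accuracy. This leaves open whether the sample size itself can be improved. Sampling does not use the fact that most games of interest are monotone, so that a winning coalition still wins when agents join it.

We determine what monotonicity is worth. Let $Q_\beta(n,\epsilon,\delta)$ be the least worst-case number of queries with which a randomized adaptive algorithm approximates the Banzhaf index of a given agent. The algorithm must have additive error at most $\epsilon$, with probability at least $1-\delta$, in every monotone simple game with $n$ agents. Define $Q_{sh}$ in the same way for the Shapley–Shubik index. Throughout,
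$$K=\epsilon^{-2}\ln(1/\delta),\qquad L=\ln(1/\epsilon).$$

**Theorem 1** *There is an absolute constant $\epsilon_0>0$ such that, for all $n\ge2$, $0<\epsilon\le\epsilon_0$ and $e^{-1/\epsilon}\le\delta\le1/3$,*
$$Q_\beta=\Theta\Big(\min\Big\{\frac{2^n}{\sqrt n},\ K,\ \frac{nK}{L^2}\Big\}\Big),\qquad Q_{sh}=\Theta\Big(\min\Big\{\frac{2^n}{\sqrt n},\ \frac K{L^2}\Big\}\Big).$$
*The implied constants are absolute. The lower bounds hold even for games in which a coalition and its complement never both win.*

The two indices thus have different query complexities. They agree up to a constant factor when $n=\Theta(L)$, and their ratio grows to order $L^2$ as $n$ increases to $L^2$.

Both upper bounds come from one fact about monotone games. Suppose that the agents arrive at independent uniform times in $[0,1]$. The time at which their coalition first wins can be predicted, with root mean square error $O(1/d)$, by a rule that looks at $2^{O(d)}$ agents and has a description of $2^{O(d)}$ bits, apart from those agents' names. When $d$ is a small multiple of $L$, such a rule can be learned from far fewer than $K$ queries.

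### 1.1 Structure of the paper

Section 2 contains definitions and Sect. 3 discusses related work. Section 4 proves the prediction result, and Sect. 5 turns it into approximation algorithms. Section 6 gives the matching lower bounds. We conclude in Sect. 7.

## 2 Model and definitions

We write $C$ and $c$ for positive absolute constants, which may change between occurrences, and $\log$ for $\log_2$.

### 2.1 Games and power indices

A *simple game* is a function $v:2^{[n]}\to\{0,1\}$. It is *monotone* if $S\subseteq S'$ implies $v(S)\le v(S')$. Constant games are allowed. A *query* returns $v(S)$ for one coalition $S$.

The Banzhaf index $\beta_i$ is the expectation of $v(S\cup\{i\})-v(S)$ for a uniformly random $S\subseteq[n]\setminus\{i\}$. The Shapley–Shubik index $sh_i$ is the same expectation when $S$ is the set of predecessors of $i$ in a uniformly random order.

For a vector of arrival times $x\in[0,1]^n$, let $S_p(x)=\{j:x_j\le p\}$. The *winning time* of a monotone game is
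$$T_v(x)=\int_0^1\big(1-v(S_p(x))\big)\,dp .$$
For $p\in[0,1)$, a query to $S_p(x)$ reveals whether $p<T_v(x)$. Moving every arrival time by at most $t$ changes $T_v$ by at most $t$. Expectations over $x$ use the uniform measure.

### 2.2 Fourier expansions

Identify coalitions with points of $\{0,1\}^n$. Fix $p\in(0,1)$, let the coordinates be independent with mean $p$, and put $\lambda=p(1-p)$. The functions $\chi_S(y)=\prod_{j\in S}(y_j-p)/\sqrt\lambda$ form an orthonormal basis. We write $\hat u(S)$ for the coefficients of $u$, and $\|\cdot\|$ and $\operatorname{dist}$ for the $L^2$ norm and distance.

Let $D_ju=u|_{y_j=1}-u|_{y_j=0}$ and $I(u)=I_p(u)=\sum_j\mathrm E|D_ju|$. For $S\not\ni j$ we have $\widehat{D_ju}(S)=\hat u(S\cup\{j\})/\sqrt\lambda$. For a monotone game, conditioning on $x_i$ gives Owen's formula $sh_i=\int_0^1\mathrm E[D_iv]\,dp$ [15]. Hence
$$\sum_S|S|\hat v(S)^2=\lambda I_p(v),\qquad \int_0^1I_p(v)\,dp=\sum_i sh_i\le1. \tag{1}$$

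Hypercontractivity [14, Theorem 10.21] implies $\|g\|_4\le\lambda^{-D}\|g\|$ for $g$ of degree at most $D$. By duality, the part of any function $g$ of degree at most $D$ satisfies
$$\|g^{\le D}\|\le\lambda^{-D}\|g\|_{4/3}. \tag{2}$$

## 3 Related work

Sampling for power indices goes back to Mann and Shapley [12]. The $O(K)$ bound that we start from is Theorem 2 of [2]. The lower bounds in [2] use games whose unknown values lie on the middle layer of coalitions, and we reuse this family. For the Banzhaf index with many agents, we use instead a variant of Talagrand's random monotone formulas [18]. The experiments in [2] found the Shapley–Shubik index slightly easier to sample in weighted voting games. Our separation points the same way, but concerns worst cases and a different algorithm.

Learning a surrogate and sampling its error is the classical method of control variates. Surrogates are used in recent Shapley value estimators [8,19], whose advantage depends on how well they fit the game. We prove a fit for every monotone simple game. Query bounds have also been studied for the total influence of monotone functions [17] and for the maximum influence [3]. The distribution of the winning time is studied in [1].

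Friedgut [6] showed that a Boolean function of total influence $k$ is close to a function of $2^{O(k)}$ coordinates, and Lemma 1 below is his argument. Kelman et al. [11] showed that, at constant accuracy, $2^{O(k\log k)}$ Fourier coefficients suffice. A similar logarithm occurs in the learning bound of Bshouty and Tamon [4] for monotone functions. Descriptions of length $2^{O(k\log k)}$ would leave a gap of $(\ln L)^2$ in Theorem 1. We avoid this loss by allowing descriptions that are not lists of Fourier coefficients.

Recursion over random partitions of the coordinates appears in [11] and in work on the Bohnenblust–Hille inequality [10]. The main step here is Lemma 4, which joins two halves with almost no increase in error. Its proof uses an energy argument of the kind found in regularity lemmas [7]. We also use Maurey's sampling argument [16], Newman's way of reducing shared randomness [13], and the idea of learning a function without identifying its relevant coordinates [5].

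## 4 Short descriptions of the winning time

A *dictionary of complexity $\Gamma$* is a set of at most $2^\Gamma$ functions, each with at most $\Gamma$ arguments. An *instance* is obtained by substituting distinct coordinates for the arguments of one of these functions. Our dictionaries will not depend on $n$.

We first construct dictionaries for bounded functions on the cube with a fixed bias $p$. We then combine different biases.

### 4.1 Nets for bounded functions

For an integer $h\ge0$, define
$$M_h(u)=\sum_S(1+2^{-h})^{|S|}\hat u(S)^2,\qquad \Phi_h(u)=1+2^{-h}I(u)+M_h(u).$$
An *$(h,\alpha)$-net* on a set of coordinates is a finite set $\mathcal C$ of $[-1,1]$-valued functions such that
$$\operatorname{dist}(u,\mathcal C)^2\le\alpha\,\Phi_h(u)\quad\text{for every $[-1,1]$-valued }u .$$
Clipping an approximation to $[-1,1]$ does not increase its error, so we may ignore the range condition when constructing nets.

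Put $\operatorname{bits}(\mathcal C)=1+\log|\mathcal C|$, and let $N(h,\alpha,n)$ be its minimum over $(h,\alpha)$-nets on $n$ coordinates. Averaging out coordinates shows that $N$ is nondecreasing in $n$. In the bounds below, $n\ge1$.

A *$J$-fiber* of $u$ is a function $u(\cdot,z)$ obtained by fixing the coordinates outside $J$ to $z$. If $\mathcal C$ consists of functions of the coordinates in $J$, write
$$d(u,\mathcal C)^2=\mathrm E_z\operatorname{dist}(u(\cdot,z),\mathcal C)^2 .$$
Let $g\le h$, and let $J$ contain each coordinate independently with probability $2^{g-h}$. Then
$$\mathrm E_{J,z}\,\Phi_g(u(\cdot,z))=\Phi_h(u). \tag{3}$$
For the influence term this is immediate. For the last term, Parseval's identity gives $\mathrm E_zM_g(u(\cdot,z))=\sum_S(1+2^{-g})^{|S\cap J|}\hat u(S)^2$, whose mean over $J$ is $M_h(u)$.

**Lemma 1** *Let $0<\alpha\le1$, $D=2^h\lceil\log(2/\alpha)\rceil$ and $s=\lfloor\lambda^{-10D}\rfloor$. For every $[-1,1]$-valued $u$ there is a set $H$ of at most $s$ coordinates such that every $(h,\alpha)$-net on $H$ has a member within squared distance $(1+2^{-h})\alpha\Phi_h(u)$ of $u$. Moreover,*
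$$N(h,(1+2^{-h})\alpha,n)\le N(h,\alpha,s)+s\log(n+1), \tag{4}$$
$$N(h,\alpha,n)\le\lambda^{-CD^2}\log(n+1). \tag{5}$$

*Proof* Put $\eta=\alpha4^{-h}$, so that $\eta^{-1}\le\lambda^{-2D}$. We first find $H$ with
$$\sum_{|S|\le D,\ S\not\subseteq H}\hat u(S)^2\le\eta I(u). \tag{6}$$
If $I(u)>1/\eta$, take $H=\emptyset$. Otherwise let $H$ consist of the $j$ with $\mathrm E|D_ju|\ge\tau$, where $\tau=\eta^2\lambda^{4D}$. Then $|H|\le\eta^{-3}\lambda^{-4D}\le\lambda^{-10D}$. By (2) and $|D_ju|\le2$, the left side of (6) is at most
$$\lambda\sum_{j\notin H}\|(D_ju)^{\le D}\|^2\le\sqrt2\,\lambda^{1-2D}\sum_{j\notin H}(\mathrm E|D_ju|)^{3/2}\le\lambda^{-2D}\sqrt\tau\,I(u)=\eta I(u).$$

Let $u_H$ be the conditional expectation of $u$ given the coordinates in $H$. Then $|u_H|\le1$ and $I(u_H)\le I(u)$. Since $(1+2^{-h})^D\ge1/\alpha$,
$$\|u-u_H\|^2\le\eta I(u)+\alpha\big(M_h(u)-M_h(u_H)\big).$$
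A net on $H$ approximates $u_H$ with squared error at most $\alpha\Phi_h(u_H)$. The two errors are orthogonal, and their squares add to at most $(1+2^{-h})\alpha\Phi_h(u)$. Taking the union over all $H$ gives (4).

For (5), keep only the coefficients with $S\subseteq H$ and $|S|\le D$. The squared error is at most $\eta I(u)+\alpha M_h(u)$. There are at most $(s+1)^D$ such coefficients. Rounding each to $O(\log((s+1)^D/\alpha))$ bits adds at most $\alpha$, and naming $H$ takes $s\log(n+1)$ bits. □

### 4.2 Joining two sets of coordinates

A matrix has a short description if its rows and its columns do. We need the following form of this statement.

**Lemma 2** *Let $X,Y$ be finite probability spaces, $R\ge1$ and $0<\eta\le1$. Let $\mathcal A$ and $\mathcal B$ be finite sets of $[-R,R]$-valued functions on $X$ and $Y$, respectively. For $u:X\times Y\to\mathbb R$, obtain $\Pi u$ by replacing each $u(\cdot,y)$ with its nearest point in $\operatorname{conv}\mathcal A$. There is a set $\mathcal E$ of $[-R,R]$-valued functions on $X\times Y$ with*
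$$\operatorname{bits}(\mathcal E)\le CR^4\eta^{-4}\operatorname{bits}(\mathcal A)\operatorname{bits}(\mathcal B)+\log|X|$$
*such that $\operatorname{dist}(\Pi u,\mathcal E)\le d(u,\mathcal B)+\eta$ for every $u$.*

*Proof* Obtain $u'$ by replacing each $u(x,\cdot)$ with a nearest member of $\mathcal B$. Projection onto a convex set is a contraction, so $\|\Pi u-\Pi u'\|\le d(u,\mathcal B)$.

Draw independent points $x_1,\dots,x_m$ from $X$, and let
$$\omega(y)=\max_{a\in\mathcal A}\Big|\langle a,u'(\cdot,y)\rangle-\frac1m\sum_ia(x_i)u'(x_i,y)\Big| .$$
Hoeffding's bound gives $\mathrm E\,\omega(y)\le R^2\sqrt{2\ln(2|\mathcal A|)/m}$. Thus, for some $m=O(R^4\eta^{-4}\operatorname{bits}(\mathcal A))$, the sample satisfies $\mathrm E_y\omega(y)\le\eta^2/4$ with probability at least $1/2$. Call such a sample good for $u'$. There are at most $|\mathcal B|^{|X|}$ functions $u'$. By a union bound, some fixed list of $1+\lceil|X|\log|\mathcal B|\rceil$ samples contains a good sample for each of them.

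Given a good sample, let $c_y$ minimize $\|c\|^2-\frac2m\sum_ic(x_i)u'(x_i,y)$ over $c\in\operatorname{conv}\mathcal A$. Then $c_y$ minimizes $\|c-u'(\cdot,y)\|^2$ to within $4\omega(y)$. By convexity, $\|c_y-\Pi u'(\cdot,y)\|^2\le4\omega(y)$. So $(x,y)\mapsto c_y(x)$ is within $\eta$ of $\Pi u'$.

This function is determined by the position of the sample in the list and by the $m$ members $u'(x_i,\cdot)$ of $\mathcal B$. Let $\mathcal E$ consist of all functions determined by such data. □

**Lemma 3** *For $h\ge1$ and $0<\alpha\le1$,*
$$N(h,9\alpha,n)\le C\alpha^{-2}\big(N(h-1,\alpha,n)+n\big)^2 .$$

*Proof* Fix an optimal $(h-1,\alpha)$-net $\mathcal C_J$ on each $J\subseteq[n]$. Lemma 2, applied to $\mathcal C_J$ and $\mathcal C_{[n]\setminus J}$ with $\eta=\sqrt\alpha$, gives a set $\mathcal E_J$ with
$$\operatorname{dist}(u,\mathcal E_J)\le d(u,\mathcal C_J)+d(u,\mathcal C_{[n]\setminus J})+\sqrt\alpha .$$
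By (3), the root mean square of the right side over a uniformly random $J$ is at most $3\sqrt{\alpha\Phi_h(u)}$. Hence the union of the sets $\mathcal E_J$ is the required net. □

Lemma 3 loses a constant factor in the error, so using it at every level of a recursion is too expensive. The loss arises because the two halves may err in different directions. We now enlarge the nets until the approximations along the two halves nearly coincide. Their common error is then paid only once.

**Lemma 4** *Let $k=2^h$ exceed a sufficiently large absolute constant. Suppose that $1/k\le\alpha\le1$, $\lambda\ge1/k$ and $\log(n+1)\le k^2$. Then*
$$N\big(h,(1+Ck^{-1/40})\alpha,n\big)\le2^{k^{0.95}}\big(N(h-1,\alpha,n)+n\big)^2 .$$

*Proof* Set
$$g=\lfloor h/4\rfloor,\qquad B=2^{h-g-1}\le k^{3/4},\qquad w=\lceil k^{2/5}\rceil,\qquad\eta=k^{-5}.$$
On each $J\subseteq[n]$ fix an optimal $(h-1,\alpha)$-net $\mathcal C_J$ and an optimal $(g,\eta^2)$-net $\mathcal B_J$. By (5),
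$$\operatorname{bits}(\mathcal B_J)\le2^{O(k^{1/2}\log^3k)}. \tag{7}$$

Partition the coordinates into $2B$ possibly empty blocks $V_{i,0},V_{i,1}$, for $1\le i\le B$. For $\sigma\in\{0,1\}^B$, let $J_\sigma=\bigcup_iV_{i,\sigma_i}$. The complementary string $\bar\sigma$ gives the complementary set. Two strings are *adjacent* if they differ in one position.

*Step 1: enlarging the nets.* We construct symmetric sets $\mathcal A_{\sigma,0}\subseteq\dots\subseteq\mathcal A_{\sigma,w}$ of functions on $J_\sigma$, with the members of $\mathcal A_{\sigma,a}$ bounded by $\eta^{-a}$. These sets depend on the partition, but not on the function $u$ to be approximated.

For a $[-1,1]$-valued $u$, obtain $F_{\sigma,a}$ by projecting each $J_\sigma$-fiber of $u$ onto $\operatorname{conv}\mathcal A_{\sigma,a}$. Put
$$\zeta=\eta+\Big(\sum_{\text{blocks }V}d(u,\mathcal B_V)^2\Big)^{1/2}.$$

Start with $\mathcal A_{\sigma,0}=\mathcal C_{J_\sigma}\cup(-\mathcal C_{J_\sigma})$. Suppose that level $a$ has been constructed, and let $\sigma,\sigma'$ be adjacent. Then $V=J_{\sigma'}\setminus J_\sigma$ is one block. Apply Lemma 2 to $\mathcal A_{\sigma,a}$ and $\mathcal B_V$, obtaining a set of functions on $J_\sigma\cup V$. In these functions, fix the coordinates of $J_\sigma\setminus J_{\sigma'}$ in all possible ways. This gives a set $\mathcal E_{\sigma,\sigma',a}$ of functions on $J_{\sigma'}$. Using the guarantee of Lemma 2 on each $(J_\sigma\cup V)$-fiber of $u$, and then Minkowski's inequality, we get
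$$d(F_{\sigma,a},\mathcal E_{\sigma,\sigma',a})\le d(u,\mathcal B_V)+\eta\le\zeta. \tag{8}$$
Define
$$\mathcal A_{\sigma',a+1}=\mathcal A_{\sigma',a}\ \cup\ \eta^{-1}\mathcal A_{\sigma',a}\ \cup\bigcup_{\sigma\text{ adjacent to }\sigma'}\pm\eta^{-1}\mathcal E_{\sigma,\sigma',a}.$$

Fixing coordinates adds at most $n$ bits. By Lemma 2 and (7), each level multiplies $n+\max_\sigma\operatorname{bits}(\mathcal A_{\sigma,a})$ by at most $2^{O(w\log k+k^{1/2}\log^3k)}$. Therefore
$$\operatorname{bits}(\mathcal A_{\sigma,w})\le2^{O(k^{0.9}\log^3k)}\big(N(h-1,\alpha,n)+n\big). \tag{9}$$

*Step 2: residuals are nearly orthogonal to earlier approximations.* Write $r_{\sigma,a}=u-F_{\sigma,a}$ and $e_{\sigma,a}=\|r_{\sigma,a}\|^2$. If all $J_\sigma$-fibers of a function $G$ lie in $\operatorname{conv}\mathcal A_{\sigma,a}$, the optimality of the projection gives
$$\langle r_{\sigma,a},G\rangle\le\langle r_{\sigma,a},F_{\sigma,a}\rangle .$$
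Taking $G=0$ shows that the right side is nonnegative. Since $\|u\|\le1$, both $r_{\sigma,a}$ and $F_{\sigma,a}$ then have norm at most $1$. By symmetry, $|\langle r_{\sigma,a},G\rangle|\le1$ for every such $G$.

Let $b<a$, and let $\sigma,\sigma'$ be equal or adjacent. By the construction and (8), $F_{\sigma,b}$ is within $\zeta$ of a function whose $J_{\sigma'}$-fibers lie in $\eta\operatorname{conv}\mathcal A_{\sigma',a}$. Hence
$$|\langle r_{\sigma',a},F_{\sigma,b}\rangle|\le\eta+\zeta\le2\zeta. \tag{10}$$
Expanding the squared norm of $r_{\sigma,a-1}=r_{\sigma',a}+(F_{\sigma',a}-F_{\sigma,a-1})$ now gives
$$\|F_{\sigma',a}-F_{\sigma,a-1}\|^2\le e_{\sigma,a-1}-e_{\sigma',a}+4\zeta. \tag{11}$$

*Step 3: averaging over levels.* Fix adjacent $\sigma,\sigma'$, and let
$$\Delta_a=F_{\sigma,a}-F_{\sigma',a}=r_{\sigma',a}-r_{\sigma,a}.$$
By (10), $|\langle\Delta_a,\Delta_b\rangle|\le8\zeta$ for $a\ne b$. To bound $\|\Delta_a\|^2$, apply the triangle inequality and (11), once through $F_{\sigma,a-1}$ and once through $F_{\sigma',a-1}$. The average of the two bounds is
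$$\|\Delta_a\|^2\le2(e_{\sigma,a-1}+e_{\sigma',a-1})-2(e_{\sigma,a}+e_{\sigma',a})+16\zeta .$$
These bounds telescope. For $F_\sigma=\frac1w\sum_{a=1}^wF_{\sigma,a}$ we obtain
$$\|F_\sigma-F_{\sigma'}\|^2\le\frac{2(e_{\sigma,0}+e_{\sigma',0})}{w^2}+16\zeta .$$

Let $\sigma$ be uniform, and let $\sigma^i$ be $\sigma$ with position $i$ flipped. The Poincaré inequality on $\{0,1\}^B$ states that $\mathrm E\|F_\sigma-\mathrm EF_\sigma\|^2\le\frac14\sum_i\mathrm E\|F_\sigma-F_{\sigma^i}\|^2$. Consequently
$$\mathrm E_\sigma\|F_\sigma-F_{\bar\sigma}\|^2\le\frac{4B}{w^2}\,\mathrm E_\sigma e_{\sigma,0}+16B\zeta .$$

Now make the partition random, by assigning each coordinate independently to a uniform block. Write $\Phi=\Phi_h(u)\ge1$. By (3), $\mathrm E\,e_{\sigma,0}\le\alpha\Phi$ and $\mathrm E\zeta\le\eta+\eta\sqrt{2B\Phi}\le\eta k\Phi$. Also $\|u-F_\sigma\|^2\le e_{\sigma,0}$, because the sets $\mathcal A_{\sigma,a}$ increase with $a$. Since $B/w^2\le k^{-1/20}$ and $\alpha\ge1/k$,
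$$\mathrm E\|u-F_\sigma\|^2\le\alpha\Phi,\qquad\mathrm E\|F_\sigma-F_{\bar\sigma}\|^2\le Ck^{-1/20}\alpha\Phi. \tag{12}$$

*Step 4: joining the halves.* Put $R=\eta^{-w}$. Let $\mathcal B'$ consist of all averages of $\lceil R^2/\eta^2\rceil$ members of $\mathcal A_{\bar\sigma,w}$, with repetitions allowed. Sampling the terms of a convex combination shows that every point of $\operatorname{conv}\mathcal A_{\bar\sigma,w}$ is within $\eta$ of $\mathcal B'$. Thus $d(F_\sigma,\mathcal B')\le\|F_\sigma-F_{\bar\sigma}\|+\eta$.

Apply Lemma 2 to $\mathcal A_{\sigma,w}$ and $\mathcal B'$. Here $\Pi F_\sigma=F_\sigma$, so the resulting set $\mathcal E$ satisfies
$$\operatorname{dist}(u,\mathcal E)\le\|u-F_\sigma\|+\|F_\sigma-F_{\bar\sigma}\|+2\eta .$$
By (12), this is at most $(1+Ck^{-1/40})\sqrt{\alpha\Phi}$ for some partition and some $\sigma$.

Take the union of the sets $\mathcal E$ over all partitions and all $\sigma$. This adds at most $n\log(2B)+B$ bits. By (9), the union has at most $2^{O(k^{0.9}\log^3k)}(N(h-1,\alpha,n)+n)^2$ bits, which proves the lemma. □

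### 4.3 Constructing the dictionaries

**Theorem 2** *Let $0<\theta\le\lambda$, $\ell=\log(1/\theta)$ and $h\ge0$. There is a dictionary of complexity $2^{C\ell^32^h}$, depending only on $p,\theta,h$, such that every $u:\{0,1\}^n\to[-1,1]$, for every $n$, is within squared distance $\theta^2\Phi_h(u)$ of an instance.*

*Proof* We use Lemma 3 up to height $h_0=\lceil2\ell\rceil+C_0$ and Lemma 4 above it, where $C_0$ is a large absolute integer. Define the error parameters as follows.

- For $h\le h_0$, put $\alpha_h=16^{h-h_0}\theta^2/4$, and for $h\ge1$ put $\alpha_h'=9\alpha_{h-1}$.
- For $h>h_0$, put $\alpha_h'=(1+C2^{-h/40})\alpha_{h-1}$, with $C$ from Lemma 4, and $\alpha_h=(1+2^{-h})\alpha_h'$.

In both cases $(1+2^{-h})\alpha_h'\le\alpha_h$. For large $C_0$, we have $\alpha_h\le\theta^2/2$ and $\log(1/\alpha_h)=O(\ell)$ for all $h$.

We prove by induction that $N(h,\alpha_h,n)\le2^{\Lambda_h}\log(n+1)$ for all $n\ge1$, with suitable $\Lambda_h$. By (5), we may take $\Lambda_0=O(\ell^3)$.

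For $h\ge1$, let $s_h$ be the value of $s$ in Lemma 1 for the error $\alpha_h'$. Then $\log s_h\le C_1\ell^22^h$ for an absolute constant $C_1$. Use (4) to reduce to $s_h$ coordinates, and then apply Lemma 3 or Lemma 4.

The hypotheses of Lemma 4 hold for $h>h_0$. Indeed, $k=2^h\ge2^{C_0}\theta^{-2}$, $\alpha_{h-1}\ge\theta^2/4$, $\lambda\ge\theta$, and $\log s_h\le10\ell(2\ell+4)k\le k^2-1$.

In either case we get
$$N(h,\alpha_h,n)\le2^{O(\ell+2^{0.95h})}\big(2^{\Lambda_{h-1}}\log(s_h+1)+s_h\big)^2+s_h\log(n+1).$$
So we may take $\Lambda_h$ with
$$\frac{\Lambda_h}{2^h}\le\max\Big\{\frac{\Lambda_{h-1}}{2^{h-1}},\ 2C_1\ell^2\Big\}+O\big(\ell2^{-h}+2^{-0.05h}\big).$$
The last terms are summable, and therefore $\Lambda_h=O(\ell^32^h)$.

Finally, apply the first assertion of Lemma 1 with error $\alpha_h$. The union of optimal $(h,\alpha_h)$-nets on $0,1,\dots,s$ coordinates is the required dictionary. □

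A game may have influence much smaller than $2^h$, and then we need a proportionally smaller error. We obtain it by approximating many independent copies at once.

**Corollary 1** *Let $0<\theta\le\lambda$, and let $k\ge1$ be real. There is a dictionary of complexity $2^{Ck\log^3(1/\theta)}$, depending only on $p,\theta,k$, with the following property. For every monotone game $v$, some instance $g$ has Fourier support in $\{S:k/2<|S|\le k\}$ and satisfies*
$$\sum_{k/2<|S|\le k}\big(\hat v(S)-\hat g(S)\big)^2\le C\theta^2\,\frac{1+I(v)}k .$$

*Proof* Let $P$ be the averaging operator that resamples each coordinate with probability $1-e^{-1/k}$. It multiplies the coefficient of $S$ by $e^{-|S|/k}$ and does not increase $I$. Put
$$f=v-Pv,\qquad\mu=(1+I(v))/k,\qquad m=\lceil1/\mu\rceil .$$
Then $|f|\le1$, $\mathrm Ef=0$ and $I(f)\le2I(v)$. By (1), $\|f\|^2\le\mu$.

Let $U=\sum_{i=1}^mf(y^i)$, on $m$ disjoint copies of the coordinates. If $\mu\le1$, then $\mathrm EU^4\le m\mu+3(m\mu)^2\le14$. Otherwise $m=1$ and $\mathrm EU^4\le1$. Clipping $U$ to $[-1/\theta,1/\theta]$ thus gives a function $U'$ with $\|U-U'\|^2\le14\theta^2$.

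Let $u=\theta PU'$ and $h=\lceil\log k\rceil$. Then $|u|\le1$, $M_h(u)\le1$ and $I(u)\le2mI(v)$, so $\Phi_h(u)\le4m\mu$. Apply Theorem 2 with $\theta^2$ in place of $\theta$, and divide the approximation by $\theta$. This gives a function $G$ with $\|PU-G\|^2\le C\theta^2m\mu$.

The spaces of mean-zero functions of the individual copies are mutually orthogonal. Hence, for some $i$, the function $G_i=\mathrm E[G\mid y^i]-\mathrm EG$ satisfies $\|Pf-G_i\|^2\le C\theta^2\mu$.

For $k/2<|S|\le k$, divide $\hat G_i(S)$ by $e^{-|S|/k}(1-e^{-|S|/k})$, which is at least $1/5$. Delete all other coefficients. The resulting $g$ has the stated error. It is determined by the dictionary member behind $G$ and by the subset of its arguments that belong to copy $i$. So the complexity at most doubles. □

### 4.4 Predicting the winning time

**Theorem 3** *Let $d\ge8$ be an integer, let $\xi\in[1/4,3/4]$, and put $p_j=(j-1+\xi)/d$ for $1\le j\le d$. There is a dictionary of functions of arrival times, of complexity $2^{Cd}$ and depending only on $d,\xi$, such that for every monotone game $v$ some instance $G$ satisfies*
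$$\|T_v-G\|^2\le\frac C{d^2}\Big(1+\frac1d\sum_{j=1}^dI_{p_j}(v)\Big).$$
*For uniformly random $\xi$, the expectation of the right side is at most $3C/d^2$.*

*Proof* The function $\frac1d\sum_j(1-v(S_{p_j}(x)))$ is within $1/d$ of $T_v(x)$. We choose an approximation $g_j$ to $v$ at each bias $p_j$, and set
$$G(x)=\frac1d\sum_j\big(1-g_j(S_{p_j}(x))\big).$$
Let $r_j=v-g_j$, expanded at bias $p_j$. We take the constant term of $g_j$ to be that of $v$, rounded to a multiple of $1/d$.

We first bound the correlation between errors at different biases. As functions of $x$, basis functions with different index sets are orthogonal, even at different biases. For the same set $S$ and biases $p\le p'$, their inner product is
$$\Big(\frac{p(1-p')}{p'(1-p)}\Big)^{|S|/2}\le e^{-2|S|(p'-p)},$$
because $\ln\frac p{1-p}$ has derivative at least $4$. For $S\ne\emptyset$, the Gram matrix over $p_1,\dots,p_d$ therefore has row sums, and hence operator norm, at most $1+d/|S|$. It follows that
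$$\|T_v-G\|^2\le\frac C{d^2}+\frac2{d^2}\sum_j\sum_{S\ne\emptyset}\Big(1+\frac d{|S|}\Big)\hat r_j(S)^2. \tag{13}$$

Fix $j$, and write $\lambda=p_j(1-p_j)\ge1/(8d)$, $I=I_{p_j}(v)$ and $k_0=d\sqrt\lambda\in[1,d]$. We give $g_j$ no coefficients of degree above $k_0$. By (1), these degrees contribute at most $(2d/k_0^2)\lambda I=2I/d$ to the inner sum in (13).

For each integer $m\ge0$ with $k=2^{-m}k_0\ge1$, take the coefficients of degrees in $(k/2,k]$ from Corollary 1, with $\theta=4^{-m}\lambda$. These degrees contribute at most
$$\frac{3d}k\cdot C\theta^2\,\frac{1+I}k\le C4^{-m}\,\frac{1+I}d .$$
Summing over $m$ and $j$ proves the error bound.

Each dictionary used has complexity at most $2^{Cd}$, because
$$k\log^3(1/\theta)=d\cdot2^{-m}\sqrt\lambda\,\big(2m+\log(1/\lambda)\big)^3\le Cd .$$
There are $O(d\log d)$ of them. To specify their sum, record the chosen members, the constant terms, and which arguments coincide. This gives one dictionary of complexity $2^{O(d)}$.

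Finally, (1) gives $\mathrm E_\xi\frac1d\sum_jI_{p_j}(v)\le2\int_0^1I_p(v)\,dp\le2$. □

## 5 Approximating power indices by learning and sampling

### 5.1 The estimation procedure

Both indices can be expressed through quantities of the form
$$\Psi(v)=\mathrm E\int_0^{T_v(x)}\psi(p,x)\,dp,$$
where $\psi$ is a known measurable function with values in $[-1,1]$. We set $\psi=0$ for $p\notin[0,1]$.

Finding the relevant agents would make the number of queries depend on $n$. We avoid this by working on a pool of pairwise independent arrival vectors. On this pool, the rounded arrival times of any one agent have a short description.

Let $d=\lfloor cL\rfloor$, with $c$ small enough that the complexity $\Gamma$ in Theorem 3 is at most $\epsilon^{-1/2}$. Choose integers $b,r$ with $d\le2^b<2d$ and $\epsilon^{-3}\le2^r<2\epsilon^{-3}$. Identify $\mathbb F_2^b$ with $\{0,\dots,2^b-1\}$. Let $\kappa=C_2/L$, for a large absolute constant $C_2$.

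**Algorithm 1**

1. Choose $\xi$ uniformly from $[1/4,3/4]$ and take the dictionary of Theorem 3. Replace each member by its conditional expectation given the first $b$ binary digits of each argument, clipped to $[0,1]$.
2. For each agent $j$, independently choose a uniform affine map $a_j:\mathbb F_2^r\to\mathbb F_2^b$. For $z\in\mathbb F_2^r$, put $x_j(z)=2^{-b}(a_j(z)+U_{j,z})$, where the $U_{j,z}$ are independent and uniform in $[0,1)$. Write $T(z)=T_v(x(z))$.
3. Let $\mathcal H$ consist of all functions of $z$ obtained by substituting arbitrary affine maps for the arguments of a dictionary member.
4. At $\lceil1/\epsilon\rceil$ independent uniform points $z$, find $T(z)$ to within $1/d$ by binary search. Choose $g\in\mathcal H$ with the least squared error on these data.
5. Repeat the following independently $\lceil C\kappa^2/\epsilon^2\rceil$ times.
   - (a) Choose $z$ uniformly.
   - (b) Try $\rho=\kappa,2\kappa,4\kappa,\dots$ until $g(z)-\rho<T(z)\le g(z)+\rho$.
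   - (c) Choose $p$ uniformly from $[g(z)-\rho,g(z)+\rho]$, and record $Y=2\rho\,\psi(p,x(z))\big(\mathbf 1[p<T(z)]-\mathbf 1[p<g(z)]\big)$.
6. Return $\mathrm E_z\int_0^{g(z)}\psi(p,x(z))\,dp$ plus the average of the recorded values.

Only Steps 4 and 5 query the game. We abort Step 5 if it uses more than 180 times as many queries as it has repetitions.

**Theorem 4** *For sufficiently small $\epsilon$ and every monotone game $v$, Algorithm 1 makes $O(\epsilon^{-2}/L^2)$ queries and returns $\Psi(v)$ to within $\epsilon$ with probability at least $3/4$. The constants do not depend on $n$ or $\psi$.*

*Proof* We identify five events, each of which fails with probability at most $1/20$ given what it needs from the earlier ones.

First, the vectors $x(z)$ are uniform and pairwise independent. By Chebyshev's inequality, the pool average $\mathrm E_z\int_0^{T(z)}\psi(p,x(z))\,dp$ is within $\epsilon/2$ of $\Psi(v)$, except with probability $4\epsilon$.

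Second, $T_v$ varies by at most $2^{-b}$ once the first $b$ digits of all arrival times are fixed. So Step 1 adds at most $1/d$ to the $L^2$ error in Theorem 3. The resulting instance, restricted to the pool, belongs to $\mathcal H$. By Markov's inequality over $\xi$ and the pool, some member of $\mathcal H$ has mean squared error $O(1/d^2)$ on the pool, with probability at least $19/20$.

Third, $\log|\mathcal H|\le\Gamma+\Gamma b(r+1)=O(\epsilon^{-1/2}L^2)$. The value found by binary search is a fixed function of $z$. By Hoeffding's inequality and a union bound, with probability at least $19/20$ all empirical squared errors in Step 4 are within $O(\epsilon^{1/4}L)\le d^{-2}$ of their pool averages.

The second and third events imply, for large $C_2$, that
$$\mathrm E_z\big(T(z)-g(z)\big)^2\le\kappa^2 .$$
Condition on a pool and a function $g$ with this property. In Step 5,
$$\mathrm E[Y\mid z]=\int_{g(z)}^{T(z)}\psi(p,x(z))\,dp,\qquad\rho\le\kappa+2|T(z)-g(z)| .$$
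Thus $\mathrm EY^2\le4\,\mathrm E\rho^2\le36\kappa^2$. The fourth event is that the output is within $\epsilon/2$ of the pool average. Chebyshev's inequality gives it the required probability.

Fifth, one repetition uses at most $3+2\log(\rho/\kappa)\le3+2\rho/\kappa$ queries, and this has expectation at most $9$. By Markov's inequality, Step 5 is aborted with probability at most $1/20$.

The total number of queries is $O(\epsilon^{-1}\log d+\kappa^2/\epsilon^2)=O(\epsilon^{-2}/L^2)$. □

### 5.2 Application to the two indices

*Proof of the upper bounds in Theorem 1* On the $n-1$ agents other than $i$, define monotone games $v_0(S)=v(S)$ and $v_1(S)=v(S\cup\{i\})$. Owen's formula gives
$$sh_i=\mathrm ET_{v_0}-\mathrm ET_{v_1}.$$
Apply Theorem 4 to each game with $\psi=1$ and accuracy $\epsilon/2$, and take medians of $O(\ln(1/\delta))$ runs. This uses $O(K/L^2)$ queries.

For the Banzhaf index, take
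$$\psi(p,x)=\sqrt n\;2^{-(n-1)}\binom{n-1}{|S_p(x)|}\in[0,1].$$
When $p$ and $x$ are uniform, the size of $S_p(x)$ is uniform on $\{0,\dots,n-1\}$, and the coalition is uniform given its size. Therefore $\sqrt n\,\Psi(v_a)$ is the fraction of losing coalitions of $v_a$, for $a=0,1$, and
$$\beta_i=\sqrt n\,\big(\Psi(v_0)-\Psi(v_1)\big).$$
Theorem 4 with accuracy $\epsilon/(2\sqrt n)$, followed by medians, uses $O(nK/L^2)$ queries.

The bound $O(K)$ is Theorem 2 of [2]. Finally, Hansel [9] showed that a monotone Boolean function can be determined completely with $\binom n{\lfloor n/2\rfloor}+\binom n{\lfloor n/2\rfloor+1}=O(2^n/\sqrt n)$ queries. □

## 6 Lower bounds for approximating power indices

Our hard games contain hidden bits, and each query reveals at most one of them. We use the following standard consequence of the difficulty of distinguishing two coins.

**Lemma 5** *Let $m_j\ge0$ be known weights with sum $\mu$ and $\max_jm_j\le\mu/R$. Let $0<\epsilon\le\mu/8$ and $0<\delta\le1/3$. An algorithm that estimates $\sum_jm_jb_j$ to within $\epsilon$ with probability $1-\delta$, for every bit vector $b$, must read $\Omega(\min\{R,\mu^2K\})$ bits in the worst case.*

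*Proof* At least one bit must be read, so assume $R\ge100$. If $\mu^2K>R$, increase $\delta$ and $\epsilon$ within their allowed ranges until equality holds. This only makes the task easier, and it is possible because $64\ln3<100$. We may thus assume that $\sum_jm_j^2\le\mu^2/R\le1/K$.

Put $\gamma=2\epsilon/\mu\le1/4$. Draw the bits independently, either all with mean $1/2+\gamma$ or all with mean $1/2-\gamma$. The weighted sum has expectation $\mu/2\pm2\epsilon$. By Hoeffding's inequality, it deviates by $\epsilon$ or more towards $\mu/2$ with probability at most $e^{-2\epsilon^2K}=\delta^2$. So comparing the estimate with $\mu/2$ identifies the distribution, with error probability at most $\delta'=\delta+\delta^2\le4/9$ in each case.

The relative entropy between the two transcript distributions is therefore at least $(1-2\delta')\ln\frac{1-\delta'}{\delta'}=\Omega(\ln(1/\delta))$. By the chain rule, each bit read contributes at most $2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2$. The bound follows. □

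In all the games below, every winning coalition contains $i$. Hence a coalition and its complement never both win. Apart from $i$, only the agents in a set $A$ affect the outcome. Put $t=\lceil\log\epsilon^{-3}\rceil=\Theta(L)$. Since $\delta\ge e^{-1/\epsilon}$, we have $2^t\ge K$.

### 6.1 The Shapley–Shubik index, and the Banzhaf index with few agents

Let $|A|=m=\min\{n-1,4t\}$. For $S\subseteq A$, let $S\cup\{i\}$ win if $|S|>\lfloor m/2\rfloor$ and lose if $|S|<\lfloor m/2\rfloor$. Give each of the remaining $R=\binom m{\lfloor m/2\rfloor}$ sets its own hidden value $b_S$. Every choice of these bits gives a monotone game.

If $m=n-1$, then $R=\Theta(2^n/\sqrt n)$. Otherwise $R\ge2^t\ge K$.

Each index equals a known constant plus an equally weighted sum of the bits. For $sh_i$ the total weight is $\mu=1/(m+1)=\Omega(1/L)$, which exceeds $8\epsilon$ for small $\epsilon$. Lemma 5 gives
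$$Q_{sh}=\Omega\big(\min\{2^n/\sqrt n,\ K/L^2\}\big).$$

For $\beta_i$ the total weight is $\mu=R/2^m=\Theta(1/\sqrt m)$, which also exceeds $8\epsilon$. If $n-1\le4t$, then $\mu^2=\Omega(1/n)=\Omega(n/L^2)$. In this range, Lemma 5 gives
$$Q_\beta=\Omega\big(\min\{2^n/\sqrt n,\ nK/L^2\}\big).$$

### 6.2 The Banzhaf index with many agents

Suppose now that $n-1>4t$. A single layer has too little probability, so we spread the hidden bits over many layers. Put $m=\min\{\lfloor(n-1)/2\rfloor,t^2\}\ge2t$, and let $|A|=2m$.

Fix $t$-element sets $A_1,\dots,A_q\subseteq A$. For $S\subseteq A$, define
$$v(S\cup\{i\})=\begin{cases}0&\text{if $A_j\subseteq S$ for no index $j$},\\ b_j&\text{if $j$ is the only index with $A_j\subseteq S$},\\ 1&\text{if $A_j\subseteq S$ for at least two indices}.\end{cases}$$
This game is monotone for every $b$. Its index $\beta_i$ is a known constant plus $\sum_jm_jb_j$, where $m_j$ is the probability that a uniform $S$ contains $A_j$ and none of the other sets. In particular, $m_j\le2^{-t}\le1/K$.

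We show that the sets can be chosen so that $\mu=\sum_jm_j=\Omega(\sqrt m/t)$. A uniform $t$-subset of $A$ lies in a given $s$-set with probability $\pi(s)=\binom st/\binom{2m}t$. Take $q=\lceil1/\pi(m)\rceil$ independent uniform $t$-subsets.

For $m\le s\le m+m/t$, we have
$$1\le\pi(s)/\pi(m)\le(1+2/t)^t\le e^2 .$$
Hence $1\le q\pi(s)\le2e^2$ and $\pi(s)\le e^22^{-t}\le1/2$. A given $s$-set thus contains exactly one of the chosen sets with probability
$$q\pi(s)(1-\pi(s))^{q-1}\ge e^{-4e^2}.$$
There are at least $m/t$ such sizes $s$. Since $m/t\le\sqrt m$, each has probability $\Omega(1/\sqrt m)$ for a uniform $S$. Therefore $\mathrm E\mu=\Omega(\sqrt m/t)$, and we fix sets that attain this bound.

For small $\epsilon$ we have $\mu\ge8\epsilon$. Lemma 5, with $R=\mu K\ge\mu^2K$, now gives
$$Q_\beta=\Omega(Km/t^2)=\Omega\big(\min\{K,\ nK/L^2\}\big).$$
This completes the proof of Theorem 1. □

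## 7 Conclusions and future research

We have determined, up to constant factors, the number of queries needed to approximate either power index of one agent in a monotone simple game. The result covers every number of agents, for small $\epsilon$ and $e^{-1/\epsilon}\le\delta\le1/3$. With at least $\ln^2(1/\epsilon)$ agents, the sampling bound of [2] is optimal for the Banzhaf index. For the Shapley–Shubik index it can then be improved by a factor of order $\ln^2(1/\epsilon)$, and by no more.

Several questions remain. Algorithm 1 searches a very large dictionary, and its constants are not intended for practical use. We do not know whether the same query bound can be attained in time polynomial in $n$ and $1/\epsilon$. We have also not determined the exact cost of approximating the indices of all agents together, or the complexity when $\delta<e^{-1/\epsilon}$.
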